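# On the Universal Consistency of the Blocked Neural Network Lag Estimator

Claude

*Autonomous unpublished manuscript*

We study an additive nonlinear autoregression whose relevant components and time lags are unknown. The lags chosen by a blocked neural network of fixed size are known to converge, but the limit need not be the true lag vector, and existing rules for finding the true lags rely on smoothness. We let the network grow and select its blocks with a penalty computed from empirical characteristic functions. For every bounded measurable regression function, the estimator is almost surely equal to the true set of components and lags from some sample size on. We assume two-sided bounds on the conditional densities, but no smoothness, stationarity, mixing, moments, known innovation law, or bound on the lags. The error probability can be made to decay at any prescribed subexponential rate, and no consistent estimator decays exponentially. The result extends to nonadditive models. Examples show that every deterministic penalty fails, and that without boundedness every estimator fails.

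## 1 Introduction

Consider a time series $Y_t=(y_t^1,\dots,y_t^d)$, $t\ge1$, with arbitrary starting values $Y_t$, $t\le0$. An *input* is a pair $\alpha=(j,l)$ consisting of a component $j$ and a lag $l\ge1$. Its value is $x_t^\alpha=y^j_{t-l}$, and $x_t^S=(x_t^\alpha)_{\alpha\in S}$. One component, denoted by $y_t$, satisfies

$$y_t=g(x_t^{S_0})+\epsilon_t,\qquad g(x)=m_0+\sum_{\alpha\in S_0}m_\alpha(x^\alpha).\tag{1.1}$$

We want to find the finite set $S_0$, whose size $s_0$ is unknown.

Sarishvili, Andersson, Franke, and Kroisandt (2006) take one lag per component and fit a blocked network of fixed size for every lag vector. Their theorem 3 states that the best-fitting lag vector converges in probability to the one that is best for this network in the population. They assume bounded $g$, stationarity, exponential mixing, Bernstein's moment condition, a fixed lag horizon, and uniqueness of the optimal weights and lags. An estimator of this kind can settle on a wrong lag (see example 1), and their theorem does not decide which components are irrelevant.

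Consistent selection of the true lags is known for kernel methods (Tschernig & Yang, 2000) and, closest to our problem, for additive splines (Huang & Yang, 2004). Yang, Yu, Wang, and Zhao (2018) treat many components, and Park, Kim, and Kim (2026) select additive components with neural networks from independent data. These results use smoothness to control the approximation error. Kurisu, Fukami, and Koike (2025) allow certain discontinuous functions, but they bound the risk and do not select lags.

Without smoothness, the importance of an input can still be estimated from independent data (Devroye, Györfi, Lugosi, & Walk, 2018; Azadkia & Chatterjee, 2021). No rate is then available, so the estimate does not tell us whether the importance is exactly zero. The hardness results for conditional independence testing (Shah & Peters, 2020; Boeken, Skapinakis, Genin, & Mooij, 2026) suggest that this cannot be decided.

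We show that in model 1.1 it can. Theorem 3 gives one estimator that recovers $S_0$ for all bounded measurable $m_\alpha$, with the innovation law unknown. Theorem 4 removes additivity. To our knowledge, these are the first results on exact lag selection that hold without any smoothness. They rest on two hypotheses already made by Sarishvili et al.: $g$ is bounded, and the innovations are independent of the inputs. Theorem 5 shows what goes wrong without these hypotheses, and that the error bound is of the best possible kind.

## 2 Blocked Networks of Growing Size

Choose integers $A=A_N$ and $H=H_N$ with

$$A\to\infty,\qquad A\le N,\qquad H\to\infty,\qquad H\le N^{1/6}.\tag{2.1}$$

We observe $Y_1,\dots,Y_{A+N}$. Sums over $t$ run over $A<t\le A+N$, and all candidate inputs have lags at most $A$.

Write $[x]=\max(-H,\min(x,H))$ and $\phi(x)=(e^x-1)/(e^x+1)$. For a set $S$ of at most $H$ inputs, $\mathcal N(S)$ is the class of blocked networks

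$$f(x)=b_0+\sum_{\alpha\in S}\sum_{k=1}^H\beta_{\alpha k}\,\phi(\gamma_{\alpha k}[x^\alpha]+b_{\alpha k})\tag{2.2}$$

with all weights in $[-H,H]$. We use the following approximation theorem.

**Theorem 1** (Hornik, 1991). *For every finite Borel measure $\mu$ on $\mathbb R^n$, the linear span of the functions $\phi(\gamma'x+b)$, with $\gamma\in\mathbb R^n$ and $b\in\mathbb R$, is dense in $L^2(\mu)$.*

The letters $c$ and $C$ denote positive constants that may depend on the model but not on $N$. A network has at most $4H^2$ weights, and its derivative with respect to each is bounded by $H^2$. Rounding the weights to multiples of $H^{-6}/4$ therefore gives an $H^{-2}$-net of $\mathcal N(S)$ in the supremum norm. The nets for all $|S|\le H$ together have at most $\exp(CH^2\log N)$ elements.

We say that an event holds *overwhelmingly* if its complement has probability at most $\exp(-cN/H^3)$ for all large $N$. Since $H^5\log N=o(N)$, an intersection of $\exp(CH^2\log N)$ such events with common constants also holds overwhelmingly.

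## 3 Estimators for the Lags and the Relevant Components

The criterion function is

$$D_N(f)=\frac1N\sum_t\big([y_t]-f(x_t^S)\big)^2 .$$

For $s=0,\dots,H$, let $(\hat S_s,\hat f_s)$ minimize it over $|S|\le s$ and $f\in\mathcal N(S)$, with ties broken measurably. Call the minimum $\hat D_s$.

It remains to choose $s$. Suppose that $S$ contains all relevant inputs. Then, for fixed $x_t^S$, restricting other inputs cannot remove any values of the signal $g$. If a relevant input is missing, a suitable restriction removes the largest or the smallest values. The following construction detects this difference through the unknown noise.

A *dyadic box* is a product of intervals $[k2^{-m},(k+1)2^{-m})$ with $k\in\mathbb Z$ and $m\ge0$. It is a *cell* if all its sides lie in $[-H,H]$ and have length at least $1/H$. Lebesgue measure is written $|\cdot|$. Empty products equal 1, and $\mathbb R^\emptyset$ is a single cell of measure 1.

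For disjoint sets $S,T$ of inputs and cells $E\subset\mathbb R^S$, $J\subset\mathbb R^T$, put

$$\psi_{E,J}(u)=\frac1N\sum_t1\{x_t^S\in E,\ x_t^T\in J\}\,e^{iuy_t}.$$

Let $\psi_E$ be the same expression with $J=\mathbb R^T$. For an integer $K\ge1$, put

$$w_K=K^{-1}1_{[0,1)},\qquad \rho_K(E,J)=|J|\inf_{x\in E\times J}\prod_{\alpha\in S\cup T}w_K(x^\alpha)\le1.\tag{3.1}$$

For a measure $\nu$, write $\tilde\nu(u)=\int e^{iuv}\nu(dv)$.

Call $K$ *admissible* for $(S,T)$ if, for each pair of cells $E,J$, there are a probability measure $\nu$ and a measure $\nu'$ on $H^{-1}\mathbb Z\cap[-K,K]$ such that

$$\rho_K(E,J)\,\nu\le\nu'\le\nu,\tag{3.2}$$

$$\big|\psi_{E,J}(u)\,\tilde\nu(u)-\psi_E(u)\,\tilde\nu'(u)\big|\le H^{-1/2}\quad\text{for all }u\in H^{-1}\mathbb Z\cap[-1,1].\tag{3.3}$$

This is a finite convex feasibility problem. If $K$ is admissible, so is $K+1$.

Let $\hat K_{s,r}$ be the least admissible integer for $(\hat S_s,\hat S_r\setminus\hat S_s)$, or $\infty$ if there is none. Define

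$$\hat s=\min\Big\{s\le H:\ \hat D_s-\hat D_r\le 1/\hat K_{s,r}\ \text{ for all }s<r\le H\Big\}.\tag{3.4}$$

Our estimators are $\hat S=\hat S_{\hat s}$ and $\hat f=\hat f_{\hat s}$. They depend only on the data, $A$, and $H$.

**Remark 1.** The penalty $1/\hat K_{s,r}$ will stay bounded away from zero at the true set, so no rate of approximation is needed there. It will tend to zero when a smaller set is compared with the true one. Searching through an increasing sequence of closed hypotheses follows Dembo and Peres (1994). Cancelling an unknown convolution factor by cross-multiplication, as in equation 3.3, is familiar from blind channel identification (Xu, Liu, Tong, & Kailath, 1995).

### 3.1 Consistency of the Fitted Network

**Assumption 1.** The function $g$ is Borel measurable, and $B=\sup|g|<\infty$. Each $\alpha\in S_0$ is relevant: $g$ does not agree almost everywhere with a function that is free of $x^\alpha$. The $\epsilon_t$ are identically distributed, and $\epsilon_t$ is independent of $\mathcal F_{t-1}=\sigma(Y_r:r<t)$.

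**Assumption 2.** There are $\kappa\in(0,1)$, a continuous positive probability density $\pi_-$, and a bounded probability density $\pi_+$ such that, for all $t\ge1$, $Y_t$ has a conditional density $p_t$ given $\mathcal F_{t-1}$ with

$$\kappa\prod_{j=1}^d\pi_-(y^j)\le p_t(y)\le\kappa^{-1}\prod_{j=1}^d\pi_+(y^j).$$

We also write $\pi_\pm$ for the corresponding product measures in any dimension.

**Remark 2.** Suppose that $Y_t$ is a uniformly bounded function of the past plus an i.i.d. innovation vector. Assumption 2 holds if this vector is nonsingular normal. It also holds if its coordinates are independent and have continuous positive densities that are monotone in the tails, such as Laplace or Cauchy densities. In both cases the envelopes come from taking the infimum and supremum over bounded shifts. The other equations need not be additive, time-homogeneous, or of finite memory. Unlike the abstract assumptions of Sarishvili et al. (2006), assumption 2 does require densities.

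The next lemma takes the place of mixing. It combines the splitting technique (Nummelin, 1978) with the coloring of a dependency graph (Janson, 2004).

**Lemma 1.** *Let assumption 2 hold, let $|S|=n\ge1$, and let $F:\mathbb R^S\to[0,1]$ be measurable. For every $\eta>0$,*

$$P\Big(\frac1N\sum_tF(x_t^S)\le(\kappa/4)^n\int F\,d\pi_--\eta\Big)\le e^{-N\eta},$$

$$P\Big(\frac1N\sum_tF(x_t^S)\ge(4/\kappa)^n\int F\,d\pi_++\eta\Big)\le e^{-N\eta/n^2}.$$

**Proof.** Say that two times $t,t'$ clash if $x_t^S$ and $x_{t'}^S$ use a common observation $Y_r$. Each time clashes with at most $n(n-1)$ others. The times can therefore be divided into $n^2$ classes without clashes.

By assumption 2, a copy of the process can be generated so that $Y_r=U_r$ whenever $\xi_r=1$. Here the $U_r$ have law $\pi_-$, the $\xi_r$ are Bernoulli$(\kappa)$, and all of these are independent. Within a class, the terms $F(x_t^S)$ then dominate independent $[0,1]$-valued variables with mean at least $\kappa^n\int F\,d\pi_-$. The largest class has at least $N/n^2$ members, and $e^{-z}\le1-z/2$ on $[0,1]$. Hence

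$$\mathbb E\exp\Big(-\sum_tF(x_t^S)\Big)\le\exp\Big(-\frac{N\kappa^n}{2n^2}\int F\,d\pi_-\Big).$$

For any $k$ times in one class, successive conditioning gives

$$\mathbb E\prod F(x_t^S)\le\Big(\kappa^{-n}\int F\,d\pi_+\Big)^k.$$

Use $e^z\le1+2z$ on $[0,1]$, expand the product over each class, and apply Jensen's inequality to the average over the classes. This yields

$$\mathbb E\exp\Big(n^{-2}\sum_tF(x_t^S)\Big)\le\exp\Big(2N\kappa^{-n}\int F\,d\pi_+\Big).$$

Markov's inequality and $2n^2\le4^n$ give both claims. ∎

For $S=\emptyset$, the two events in lemma 1 are empty.

**Theorem 2.** *Let model 1.1 satisfy assumptions 1 and 2. There are numbers $c_N$ and random variables $\Sigma_N$ such that, for each fixed $s$ and $\eta>0$, the following hold overwhelmingly.*

*(a) $|\hat D_r-\Sigma_N|\le\eta$ for all $s_0\le r\le H$.*

*(b) $D_N(f)\ge\Sigma_N+\Delta$ whenever $f\in\mathcal N(S)$, $|S|\le s$, and $S\not\supset S_0$. Here $\Delta>0$ depends only on $s$ and the model.*

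*(c) $\hat S_{s_0}=S_0$ and $\int\min\{1,(\hat f_{s_0}-c_N-g)^2\}\,d\pi_-\le\eta$.*

**Proof.** Put $\tau(v)=\mathbb E([v+\epsilon_1])$ and $c_N=\tau(0)$. Then $|c_N|\le\mathbb E\min(|\epsilon_1|,H)=o(H)$, and

$$\sup_{|v|\le B}|\tau(v)-c_N-v|\le B\,P(|\epsilon_1|>H-B)\to0.\tag{3.5}$$

Write $g_t=g(x_t^{S_0})$, $e_t=[y_t]-\tau(g_t)$, and $\Sigma_N=N^{-1}\sum_te_t^2$. Given $\mathcal F_{t-1}$, the variable $e_t$ is centered and lies in an interval of length $2H$.

*Step 1: The noise term.* We use an offset bound of the kind in Liang, Rakhlin, and Sridharan (2015). For a network $f$, let $h_t=f(x_t^S)-\tau(g_t)$ and $\|h\|^2=N^{-1}\sum_th_t^2$. Hoeffding's lemma gives

$$\mathbb E\exp\Big(\lambda\sum_te_th_t-\tfrac12\lambda^2H^2\sum_th_t^2\Big)\le1.$$

Taking $\lambda=\pm1/(2H^2)$, we obtain

$$\Big|\frac1N\sum_te_th_t\Big|\le\frac14\|h\|^2+\frac1H$$

outside an event of probability at most $2\exp(-N/(2H^3))$. This holds overwhelmingly for all elements of the nets at once.

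Passing to an arbitrary network changes each $h_t$ by at most $H^{-2}$. The same inequality therefore holds for all networks with right-hand side $\frac38\|h\|^2+4/H$. Expanding the square in $D_N$ gives

$$\tfrac14\|h\|^2-8/H\le D_N(f)-\Sigma_N\le2\|h\|^2+8/H.\tag{3.6}$$

Let $R_N(f)=N^{-1}\sum_t(f(x_t^S)-c_N-g_t)^2$. By equation 3.5, there are numbers $\delta_N\to0$ such that, overwhelmingly, all networks satisfy

$$\tfrac18R_N(f)-\delta_N\le D_N(f)-\Sigma_N\le4R_N(f)+\delta_N.\tag{3.7}$$

*Step 2: Approximation.* Fix $\eta'>0$. Theorem 1, applied to each $m_\alpha$, gives a fixed blocked network $f^*$ with untruncated inputs and $\int(f^*-g)^2d\pi_+<\eta'$.

Truncate its inputs and add $c_N$, and call the result $f_N^*$. For large $N$, we have $f_N^*\in\mathcal N(S_0)$, and $\int(f_N^*-c_N-g)^2d\pi_+<\eta'$ by dominated convergence. The integrand is bounded uniformly in $N$. Lemma 1 thus gives $R_N(f_N^*)\le C\eta'$ overwhelmingly, with $C$ independent of $\eta'$. Together with equation 3.7, this proves (a).

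*Step 3: Separation.* For $|S|\le s$, apply lemma 1 on $S\cup S_0$ to $F_f=\min\{1,(f-c_N-g)^2\}$, with deviation $1/H$ and $f$ in the net. The map $f\mapsto F_f$ is 2-Lipschitz in the supremum norm. So, overwhelmingly,

$$R_N(f)\ge c\int F_f\,d\pi_--C/H\qquad\text{for all }f\in\mathcal N(S),\ |S|\le s.\tag{3.8}$$

Suppose that $\alpha\in S_0\setminus S$. Let $U$ have law $\pi_-$, and obtain $U'$ by redrawing coordinate $\alpha$ independently. Since $f(U)=f(U')$,

$$4\int F_f\,d\pi_-\ge\mathbb E\min\{1,(g(U)-g(U'))^2\}.$$

The right-hand side does not depend on $f$, $S$, or $N$, and it is positive because $\alpha$ is relevant. Equations 3.7 and 3.8 now give (b).

Finally, use (a) with a sufficiently small tolerance and (b) with $s=s_0$. They force $\hat S_{s_0}\supset S_0$, and hence $\hat S_{s_0}=S_0$. Equations 3.7 and 3.8 then give the rest of (c). ∎

In particular, suppose that $S_0$ contains at most one lag per component. By (a) and (b), the unpenalized search of Sarishvili et al. (2006), run with our networks and criterion, overwhelmingly finds the true lag of every relevant component. The remaining difficulty is to discard the irrelevant inputs.

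### 3.2 Behavior of the Penalty

Let $\chi$ be the characteristic function of $\epsilon_1$. Let $g_H$ be $g$ rounded toward zero to a multiple of $1/H$. Define the unobservable measures

$$\mu_{E,J}=\frac1N\sum_t1\{x_t^S\in E,\ x_t^T\in J\}\,\delta_{g_H(x_t^{S_0})},\qquad\mu_E=\mu_{E,\mathbb R^T},$$

where $\delta_v$ is the unit mass at $v$.

By assumption 1, the variables

$$1\{x_t^S\in E,\ x_t^T\in J\}\,e^{iug_t}\big(e^{iu\epsilon_t}-\chi(u)\big)$$

are martingale differences of modulus at most 2. By Azuma's inequality, their average exceeds $1/H$ in modulus with probability at most $4\exp(-N/(16H^2))$. For $|u|\le1$, rounding $g$ costs at most another $1/H$. Hence, overwhelmingly,

$$|\psi_{E,J}(u)-\chi(u)\tilde\mu_{E,J}(u)|\le\frac2H,\qquad|\psi_E(u)-\chi(u)\tilde\mu_E(u)|\le\frac2H\tag{3.9}$$

for all disjoint $S,T$ of size at most $H$, all cells, and all $u$ in equation 3.3. The union bound involves only $\exp(CH\log N)$ choices.

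**Lemma 2.** *Under assumptions 1 and 2, there is an integer $K_0$ that, overwhelmingly, is admissible for $(S_0,T)$ for every $T$ disjoint from $S_0$ with $|T|\le H$.*

**Proof.** If $T$ is empty, take $\nu=\nu'=\delta_0$. Otherwise let $n=|S_0\cup T|\ge1$. Put

$$\Gamma=\max\{1,(4\|\pi_+\|_\infty/\kappa)^{s_0}\},$$

where the norm refers to the univariate density. Choose an integer $K_0\ge\max(1,B)$ with

$$w_{K_0}\le\kappa\,\pi_-/(4\Gamma)\quad\text{on }\mathbb R.\tag{3.10}$$

For cells $E,J$ and a value $v$ of $g_H$, set $E_v=\{z\in E:g_H(z)=v\}$ and $\rho=\rho_{K_0}(E,J)$. Apply lemma 1 with $\eta=H^{-2}$, using the upper bound on $S_0$ and the lower bound on $S_0\cup T$. Overwhelmingly, for all $T,E,J,v$,

$$\mu_E(\{v\})\le\Gamma|E_v|+H^{-2},$$

$$\mu_{E,J}(\{v\})\ge(\kappa/4)^n\pi_-(E_v\times J)-H^{-2}\ge\Gamma\rho|E_v|-H^{-2}.$$

Therefore $\mu_{E,J}(\{v\})\ge\rho\,\mu_E(\{v\})-2H^{-2}$.

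Let $\mu'$ be the atomwise maximum of $\mu_{E,J}$ and $\rho\mu_E$. Then $\rho\mu_E\le\mu'\le\mu_E$. There are at most $2BH+1$ atoms, so $\mu'-\mu_{E,J}$ has mass at most $C/H$.

Let $p$ be the mass of $\mu_E$. If $p=0$, take $\nu=\nu'=\delta_0$. Otherwise take $\nu=\mu_E/p$ and $\nu'=\mu'/p$. Equation 3.2 holds. By equation 3.9, the left-hand side of equation 3.3 is at most

$$\frac4H+\frac{|\tilde\mu_E(u)|}{p}\,|\tilde\mu_{E,J}(u)-\tilde\mu'(u)|\le\frac CH,$$

which is below $H^{-1/2}$ for large $N$. ∎

**Lemma 3.** *Let model 1.1 satisfy assumptions 1 and 2, and fix $K$. Overwhelmingly, there is no $S$ with $|S|<s_0$ for which $K$ is admissible for $(S,S_0\setminus S)$.*

**Proof.** Put $T=S_0\setminus S\ne\emptyset$ and $n=|S\cup T|\le2s_0$. Regard $g$ as a function $g(z,x)$ on $\mathbb R^S\times\mathbb R^T$.

*Step 1: A deterministic inequality.* We claim that there are dyadic boxes $E,J$ and an integer $\lambda$ such that

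$$(4/\kappa)^n\int_{E\times J}e^{\lambda g}\,d\pi_+<\rho_K(E,J)\,(\kappa/4)^n\int_{E\times\mathbb R^T}e^{\lambda g}\,d\pi_-.\tag{3.11}$$

Suppose that the reverse inequality always holds. Divide it by $|E||J|$, and let the dyadic cubes $E\times J$ shrink to a point. The function $w_K$ is positive and continuous on $W=(0,1)$. By Lebesgue's differentiation theorem, for almost every $(z,x)\in W^{S\cup T}$,

$$e^{\lambda g(z,x)}\ge c(z,x)\int_{\mathbb R^T}e^{\lambda g(z,x')}\,\pi_-(dx')\qquad\text{for all }\lambda\in\mathbb Z,$$

where $c(z,x)>0$ does not depend on $\lambda$. Take $|\lambda|$th roots, and let $\lambda\to\infty$ and $\lambda\to-\infty$. This gives

$$\operatorname*{ess\,sup}_{x'\in\mathbb R^T}g(z,x')\le g(z,x)\le\operatorname*{ess\,inf}_{x'\in\mathbb R^T}g(z,x').$$

Thus

$$g(z,\cdot)\text{ is almost everywhere constant on }\mathbb R^T\text{ for almost every }z\in W^S.\tag{3.12}$$

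By additivity, $\sum_{\alpha\in T}m_\alpha$ is then almost everywhere constant. This contradicts the relevance of the inputs in $T$ and proves the claim.

Up to relabeling coordinates on which $g$ does not depend, equation 3.11 involves $S$ only through $S\cap S_0$ and $|S|$. A fixed finite list of triples $(E,J,\lambda)$ therefore serves for all $S$ and all $N$. For large $N$, the boxes in this list are cells.

*Step 2: Passage to the sample.* Apply lemma 1 to the two integrands in equation 3.11, divided by $e^{|\lambda|B}$. Replacing $g$ by $g_H$ changes the sample averages by $O(1/H)$. So there is a constant $\eta>0$ such that, overwhelmingly, every $S$ and its triple satisfy

$$\int e^{\lambda v}\mu_{E,J}(dv)\le\rho_K(E,J)\int e^{\lambda v}\mu_E(dv)-\eta.\tag{3.13}$$

*Step 3: Removal of the noise.* Suppose that equations 3.9 and 3.13 hold and that $K$ is admissible for some such $(S,T)$. Take the corresponding $\nu,\nu'$, and form the signed measure

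$$\zeta=\mu_{E,J}*\nu-\mu_E*\nu'.$$

It is supported in $[-B-K,B+K]$ and has total variation at most 2. Equations 3.2 and 3.13 give

$$\int e^{\lambda v}\zeta(dv)\le-\eta\int e^{\lambda v}\nu(dv)\le-\eta\,e^{-|\lambda|K}.\tag{3.14}$$

On the other hand, equations 3.3 and 3.9 give $|\chi(u)\tilde\zeta(u)|\le H^{-1/2}+4/H$ at the grid points. Choose $u_0\in(0,1]$ such that $|\chi|\ge1/2$ on $[-u_0,u_0]$. Since $\tilde\zeta$ is $2(B+K)$-Lipschitz,

$$\sup_{|u|\le u_0}|\tilde\zeta(u)|\le CH^{-1/2}.\tag{3.15}$$

Suppose that signed measures with these properties existed for infinitely many $N$. Along a subsequence, $\lambda$ would be constant and the measures would converge weakly. The limit has compact support, so its Fourier transform is entire. By equation 3.15, this transform vanishes on an interval, so the limit is zero. That contradicts equation 3.14. Hence no such $\zeta$ exists once $N$ exceeds a deterministic bound. ∎

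### 3.3 Consistency of the Lag Estimator

We can now prove the main result.

**Theorem 3.** *Let $A$ and $H$ satisfy equation 2.1. For every model 1.1 that satisfies assumptions 1 and 2, there is an $N_0$ such that*

$$P(\hat S\ne S_0)\le\exp(-N/H^4)\qquad\text{for all }N\ge N_0.$$

*Almost surely, $\hat S=S_0$ for all large $N$, and $\hat f-c_N\to g$ in $\pi_-$-measure.*

**Proof.** Take $\Delta$ from theorem 2 with $s=s_0$, and $K_0$ from lemma 2. Choose an integer $K>2/\Delta$ and a positive $\eta\le\min\{\Delta/2,1/(2K_0)\}$. Work on the intersection of the events in theorem 2 and lemmas 2 and 3. There $\hat S_{s_0}=S_0$.

For $s<s_0$, theorem 2 and lemma 3 give

$$\hat D_s-\hat D_{s_0}\ge\Delta/2>1/K>1/\hat K_{s,s_0},$$

so equation 3.4 rejects $s$. For every $s_0<r\le H$, theorem 2 and lemma 2 give

$$\hat D_{s_0}-\hat D_r\le2\eta\le1/K_0\le1/\hat K_{s_0,r},$$

so equation 3.4 accepts $s_0$.

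Thus $\hat s=s_0$ and $\hat S=S_0$ overwhelmingly. Since $H\to\infty$, the stated bound follows. The probabilities $\exp(-cN/H^3)$ are summable, so the Borel–Cantelli lemma and theorem 2(c) give the almost sure statements. ∎

**Corollary 1.** *Let $r_N>0$ be any sequence with $r_N=o(N)$, and take*

$$H=\big\lfloor\min\{N^{1/6},(N/r_N)^{1/4}\}\big\rfloor.$$

*Then, in every model covered by theorem 3, $P(\hat S\ne S_0)\le e^{-r_N}$ for all large $N$.*

**Remark 3.** A growing network has no limiting weight vector. If weights are of interest, a network of fixed size can be refitted on $\hat S$. Almost surely, this refit eventually equals the one computed with $S_0$ known, so it has the same consistency properties and limit laws.

Additivity can be exchanged for a weak tail condition, which all the laws named in remark 2 (normal, Laplace, Cauchy) satisfy.

**Theorem 4.** *Let $y_t=g(x_t^{S_0})+\epsilon_t$ satisfy assumptions 1 and 2, with $g$ not necessarily additive. Suppose that $\pi_-(x)\ge\exp(-Ce^{C|x|})$ for some unknown $C$. Replace equation 2.2 by the fully connected networks*

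$$f(x)=b_0+\sum_{k=1}^H\beta_k\,\phi\Big(\sum_{\alpha\in S}\gamma_{\alpha k}[x^\alpha]+b_k\Big)$$

*with weights in $[-H,H]$, and use $w_K(x)=\exp(-Ke^{K|x|})$ in equation 3.1. Then the conclusions of theorem 3 and corollary 1 hold.*

**Proof.** These networks also have at most $4H^2$ weights, with derivatives bounded by $H^2$, so the bounds on the nets are unchanged. In the proof of theorem 2, additivity was used only in step 2. There we now apply theorem 1 directly to $g$.

The new $w_K$ is at most 1 and decreases in $K$. The tail condition gives equation 3.10 for large $K_0$, so lemma 2 holds.

In lemma 3, we can now take $W=\mathbb R$. Equation 3.12 then says that $g$ agrees almost everywhere with a function of $z$ alone. This contradicts relevance without any use of additivity. The remaining steps are unchanged. ∎

## 4 Examples

We now examine which parts of the construction and of the hypotheses are needed. In the explicit models below, $d=3$, the output is $y_t^3$, and the $\epsilon_t^j$, $t\in\mathbb Z$, are independent standard normal variables. We always take $y_t^1=\epsilon_t^1$.

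**Example 1** (a network of fixed size). Fix a horizon $A\ge2$, positive block sizes, and a compact weight set with the origin in its interior. Consider

$$y_t^2=\sin(ny^1_{t-1})+\epsilon_t^2,\qquad y_t^3=\sin(ny^1_{t-2})+n^{-1}\phi(y^2_{t-2})+\epsilon_t^3.$$

The true lag of the second component is 2. As $n\to\infty$, the finite-dimensional laws converge to those of

$$y_t^2=V_{t-1}+\epsilon_t^2,\qquad y_t^3=V_{t-2}+\epsilon_t^3,$$

where the $V_t$ are sines of independent uniform angles, independent of the innovations. The population errors are Lipschitz in the weights, uniformly in $n$, and the squared residuals are uniformly integrable. The population errors therefore converge uniformly in the weights.

In the limit, $y_t^3$ is independent of the network's inputs unless the second component has lag 1. With lag 1, a small multiple of $\phi(\gamma y^2_{t-1})$, $\gamma>0$, brings the error below the variance of $y_t^3$. So for large fixed $n$, every optimal lag vector gives the second component lag 1. By the uniform law of large numbers on the compact weight set, the fixed-size least squares estimator selects this wrong lag with probability tending to one.

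For the next theorem, a *Gaussian model* is one in which every component satisfies an equation of the form 1.1, with independent centered normal innovations of unknown positive variances. An estimator is *consistent* in a model if it equals $S_0$ with probability tending to one.

**Theorem 5.**

*(a) If an estimator $\check S$ is consistent in all Gaussian models with bounded functions, then $N^{-1}\log P(\check S\ne S_0)\to0$ in each of them. Thus $r_N=o(N)$ cannot be improved in corollary 1.*

*(b) Let $\lambda_N\ge0$ be any deterministic sequence. Let $\check S$ minimize $D_N(f)+\lambda_N|S|$ over $|S|\le H$ and $f\in\mathcal N(S)$. Then $\check S$ is inconsistent in some Gaussian model with bounded, infinitely differentiable functions.*

*(c) If the conditions on $\epsilon_t$ in assumption 1 are replaced by $\mathbb E(\epsilon_t\mid\mathcal F_{t-1})=0$, no estimator is consistent in all the resulting models of theorem 4.*

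*(d) If boundedness is dropped, no estimator is consistent in all Gaussian models. This remains true for stationary, 2-dependent models with all moments finite.*

**Proof.** Part (a) is the change of measure argument of Bahadur (1960). The other parts hide a random variable in the fine structure of an input, as in Shah and Peters (2020). We combine this with Baire's theorem, which is used for related testability questions by Dembo and Peres (1994) and Boeken et al. (2026).

(a) Add $\eta\phi(x^\alpha)$ to $g$, with $\alpha\notin S_0$, and call the new law $P_\eta$. Its Kullback–Leibler divergence from $P$ on the sample is at most $N\eta^2/\sigma^2$, where $\sigma^2$ is the variance of $\epsilon_t$. By the data processing inequality,

$$P_\eta(\check S\ne S_0)\,\log\frac1{P(\check S\ne S_0)}\le\frac{N\eta^2}{\sigma^2}+\log2.$$

The first factor tends to one. Let $N\to\infty$ and then $\eta\to0$.

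For the remaining parts, let $P_a$ be the law of the model

$$y_t^2=a(y^1_{t-1})+\epsilon_t^2,\qquad y_t^3=a(y^1_{t-2})+\epsilon_t^3.\tag{4.1}$$

Let $\mathcal A$ be a nonempty complete metric space of functions in which convergence implies convergence in $L^2(\Phi)$, where $\Phi$ is the standard normal law. The divergence between $P_a$ and $P_{a'}$ on the sample is at most $2N\|a-a'\|^2_{L^2(\Phi)}$. So $a\mapsto P_a(G_N)$ is continuous for every event $G_N$ determined by the sample.

Suppose that $P_a(G_N)\to1$ for all $a\in\mathcal A$. The closed sets $\{a:P_a(G_N)\ge1/2\text{ for all }N\ge k\}$, $k\ge1$, then cover $\mathcal A$. By Baire's theorem, there are a nonempty open $\mathcal U\subset\mathcal A$ and an $N_1$ with

$$P_a(G_N)\ge1/2\qquad\text{for all }a\in\mathcal U,\ N\ge N_1.\tag{4.2}$$

(c) Let $\mathcal A=\{a\in C^\infty(\mathbb R):|a|\le1,\ a(0)=0,\ a(1)=1\}$, with locally uniform convergence of all derivatives. Suppose that $\check S$ is consistent under every $P_a$, and put $G_N=\{\check S=\{(1,2)\}\}$.

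The set $\mathcal U$ contains all members of $\mathcal A$ that agree with some $a_0$ on some interval $[-R,R]$, $R\ge1$. After multiplying by a cutoff function, we may assume that $a_0=0$ on $I=[R+1,R+2]$.

Divide $I$ into $n$ equal parts. On each part, add to $a_0$ a smooth bump with values in $[0,1]$ that equals 1 on a fraction $1-1/n$ of the part, multiplied by an independent random sign. The resulting function lies in $\mathcal U$.

Fix $N\ge N_1$, and let $n\to\infty$. With probability tending to one, those values $y_t^1\in I$ that affect the sample lie in distinct parts, at points where the bumps equal 1. So the averaged law of the sample converges in total variation to the law $Q$ obtained from equation 4.1 on replacing $a(y_t^1)$ by

$$a_0(y_t^1)+V_t\,1_I(y_t^1),$$

with independent random signs $V_t$. Equation 4.2 gives

$$Q(\check S=\{(1,2)\})\ge1/2\qquad\text{for all }N\ge N_1.\tag{4.3}$$

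Under $Q$, the conditional law of $Y_t$ is a normal mixture with bounded means, so assumption 2 and the tail condition hold. Moreover,

$$\mathbb E_Q(y_t^3\mid\mathcal F_{t-1})=a_0(y^1_{t-2})+1_I(y^1_{t-2})\tanh(y^2_{t-1}).$$

This function is bounded and depends on the input $(2,1)$. Hence $\check S$ is inconsistent under $Q$.

(b) First let $\limsup\lambda_N>0$. Take equation 4.1 with $a=\eta\phi$, where $0<4\eta^2<\limsup\lambda_N$. Equation 3.7, applied with $f=c_N$ for the upper bound, gives $\hat D_0-\hat D_1\le4\eta^2+2\delta_N$ overwhelmingly. Along a subsequence, the empty set is therefore preferred to $S_0$.

Now let $\lambda_N\to0$, and suppose that $\check S$ is consistent in all the models named in (b). Then equation 4.3 holds. Under $Q$, the triples $(y^1_{t-2},y^2_{t-1},y^3_t)$ are i.i.d. Put $v=\mathbb E_Q(y_t^3-a_0(y^1_{t-2}))^2$.

For $S=\{(1,2)\}$, the proof of equation 3.6 applies conditionally on the series $y^1$, with $e_t=[y_t^3]-\mathbb E_Q([y_t^3]\mid y^1_{t-2})$. Since $N^{-1}\sum_te_t^2\to v$ in probability,

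$$\min_{f\in\mathcal N(\{(1,2)\})}D_N(f)\ge v-o_Q(1).$$

The residual $y_t^3-a_0(y^1_{t-2})$ is centered and has positive covariance with $\phi(y^2_{t-1})$. By theorem 1, some fixed blocked network on $\{(1,2),(2,1)\}$ therefore has population error $v'<v$. With truncated inputs, it belongs to our class for large $N$, and its criterion tends to $v'$ in probability. Since $\lambda_N\to0$, we get $Q(\check S=\{(1,2)\})\to0$, contrary to equation 4.3.

(d) Let $\mathcal A$ be the Fréchet space $\bigcap_{p<\infty}L^p(\Phi)$. Suppose that $\check S$ is consistent under every $P_a$, and put $G_N=\{(2,1)\notin\check S\}$. The set $\mathcal U$ contains a ball $\{a\in\mathcal A:\|a-a_0\|_p<r\}$.

Divide $\mathbb R$ into $n$ intervals of equal $\Phi$-measure, and let the step function $Z_n$ take independent standard normal values on them. For small fixed $\eta>0$, the law of large numbers shows that $a_0+\eta Z_n\in\mathcal U$ with probability tending to one as $n\to\infty$.

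As in (c), it follows that $Q'(G_N)\ge1/2$ for all $N\ge N_1$. Here $Q'$ is obtained from equation 4.1 on replacing $a(y_t^1)$ by $a_0(y_t^1)+\eta V_t$, with independent standard normal $V_t$. Put

$$\vartheta=\frac{\eta^2}{1+\eta^2},\qquad\bar\epsilon_t^2=\eta V_{t-1}+\epsilon_t^2,\qquad\bar\epsilon_t^3=\eta V_{t-2}+\epsilon_t^3-\vartheta\,\bar\epsilon_{t-1}^2.$$

The variables $\epsilon_t^1,\bar\epsilon_t^2,\bar\epsilon_t^3$, $t\in\mathbb Z$, are jointly normal and uncorrelated, hence independent. Under $Q'$,

$$y_t^2=a_0(y^1_{t-1})+\bar\epsilon_t^2,\qquad y_t^3=(1-\vartheta)\,a_0(y^1_{t-2})+\vartheta\,y^2_{t-1}+\bar\epsilon_t^3.$$

This is a Gaussian model in which $(2,1)$ is relevant, so $\check S$ is inconsistent in it. The laws $P_a$ and $Q'$ are stationary and 2-dependent, and all their moments are finite. ∎

## 5 Conclusion

A growing blocked network with the penalty in equation 3.4 identifies the relevant components and their true lags for every bounded measurable additive regression function. It needs no uniqueness of weights, smoothness, mixing, moments, or prior bound on the lags. Every subexponential error rate is attainable, and no exponential rate is. The penalty must depend on the data, and without boundedness no estimator succeeds.

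These results are asymptotic. The sample size $N_0$ has to depend on the model, since a relevant function may be arbitrarily small, and our proof gives no explicit value for it. The procedure also requires global training and an exhaustive search over inputs. Explicit sample sizes for restricted classes of functions and an efficient implementation are left open.
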